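# One Oblivious Encoder Is Optimal for Every Notion of Sparsity in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n$ clients must exchange with a server so that it can estimate the mean of their vectors, when these vectors are sparse in some sense. Existing protocols choose one notion of sparsity and design the clients' encoder around it. We prove that no such choice is needed. A single encoder, which streams random hash bits until the server stops it, matches the best unbiased multi-round protocol for every notion of sparsity. The loss is an absolute constant factor, plus an additive term that is $O(n)$ at the standard accuracy. If the right notion is one of $M$ candidates and no party knows which, the total cost grows by only $O(\log M)$ bits. For a convex notion at the standard accuracy, the server is also efficient. As one consequence, the optimal bound for Hoyer's measure of sparseness still holds, up to an additive $O(d^2\log d)$ bits, when the $d$-dimensional inputs are sparse in a basis that nobody knows.

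## 1 Introduction

In *distributed mean estimation* (DME), $n$ clients hold vectors $X_1,\dots,X_n\in\mathbb R^d$, and a server has to approximate their mean from as few bits as possible. The problem arises in each step of distributed gradient descent, Lloyd's algorithm and power iteration. In these applications the vectors often have structure that should make them cheaper to send.

Huang, Huang, Wang and Yi [6] asked which notion of sparsity captures the complexity of DME. They proposed Hoyer's measure and gave a protocol that is worst-case optimal in terms of it. However, inputs that are dense by this measure may be sparse in another basis, or have low rank, or lie near a few clusters. Each such structure seems to need its own encoder, and the clients seem to need to agree on the structure before they start. We show that neither is necessary.

### 1.1 Problem definition and notation

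The input $\mathbf X=(X_1,\dots,X_n)$ is arbitrary. Clients exchange bits with the server and share randomness with it. The server outputs an estimate $\hat S$ of $S=\sum_iX_i$. The *cost* $B(\mathbf X)$ is the expected total number of bits in both directions. The *error* is $V(\mathbf X)=\mathsf E\|\hat S-S\|^2$, so the mean square error of the mean is $V/n^2$. A protocol is *unbiased* on a class of inputs if $\mathsf E\hat S=S$ on each of them.

The protocols we compete with may use the stronger *broadcast model*. There, clients write bits on a public board in any number of rounds. The board and the coins determine who writes next, when to stop, and the output. Without loss of generality all coins are public.

A *sparsity notion* is any function $\sigma:\mathbb R^d\to[0,\infty]$ with $\sigma(0)=0$. Its class of inputs is

$$\mathcal X_\sigma=\Big\{\mathbf X:\ \sum_i\sigma(X_i)\le1\Big\}.$$

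Examples are multiples of the number of non-zero entries, of any norm, or of the rank of a vector read as a matrix. Letting $\sigma$ be $0$ on a set $K\ni0$ and $\infty$ elsewhere gives the class $K^n$. As in [6], the budget is global, so the data may be unbalanced across clients.

We write $F_1=\sum_i\|X_i\|_1$ and $F_2=\sum_i\|X_i\|^2$, where $\|\cdot\|$ is the Euclidean norm. $G$ is a standard Gaussian vector, $\log$ has base 2, and all hidden constants are absolute. We use the Donsker–Varadhan inequality

$$\int f\,d\nu\le \mathrm{KL}(\nu\|q)+\ln\int e^f dq,\qquad\text{with equality if }\nu\propto e^fq.\tag{1}$$

### 1.2 Previous results

Suresh et al. [17] reach error $V=F_2$ with $O(nd)$ bits. We call this the *standard accuracy*. Sparse inputs were considered in [1, 20, 21]. Huang et al. [6] reduce the cost to $nds\log(1+1/s)+O(nds+nr+n\log d)$, where $s=F_1^2/(ndF_2)$ is Hoyer's sparseness and $r$ is the length of a floating point number. For $1/d\le s\le 1/4$ and error a small constant times $F_2$, they prove that every broadcast protocol needs $\Omega(nds\log(1/s))$ bits. In all these protocols the clients know in what sense their vectors are sparse.

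Encoders that leave the model to the decoder go back to Slepian and Wolf [16], and Braverman and Rao [3] give an interactive one-shot version. These results transmit a prescribed message cheaply, but do not say which lossy message to send. Ziv [24] and Zamir [23] show that a fixed choice loses only a constant number of bits per coordinate. In DME this is $\Theta(nd)$ bits, which is all that sparsity could save. Compressed sensing uses oblivious measurements and handles general priors [7], but its reconstructions are biased, and the biases of $n$ clients can point the same way. Within DME, the protocols of [4, 11] exploit a guess of each vector held by the receiver, and those of [18, 19] exploit inputs that are close to each other.

### 1.3 Our contributions

First, we give a protocol whose clients are *oblivious*. Their only parameter is a step size, and each bit they send takes one inner product with a Gaussian vector to compute. All modelling is done by the server. The protocol competes, input by input, with every scheme that adds up independent unbiased compressors, even if a helper who sees all the data chooses the compressors (Theorem 2.9).

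Second, we prove our main result (Theorem 3.2). Suppose that for each of $M$ sparsity notions, some unbiased broadcast protocol achieves error $V$ with $B$ bits. Then on the union of the $M$ classes, for inputs with $F_2\le F$, the oblivious protocol achieves the same error with

$$O\big(B+\log M+n\log(2+F/V)\big)\quad\text{bits.}$$

The term $\log M$ is paid once for all clients. For one convex notion and $V\ge F$, the server needs only $O(1)$ convex programs per client on average. Against biased protocols we prove a weaker statement: on every class $K^n$ the factor lost is $O(\log n)$ (Theorem 3.3).

Finally, we apply the main theorem to sparsity in an unknown basis and to an unknown common support.

These results concern communication. Our constants are large, we use shared randomness and feedback, and for general notions the server is not efficient.

## 2 Sparsity-Oblivious DME Protocol

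**Overview of our techniques.** The server holds a prior on whole inputs, and the protocol has three parts.

1. A client sends longer and longer blocks of the hash of Boufounos [2], until enough of the prior is consistent with a block. Longer blocks are hashed more coarsely, so the squared error of the decoded point is controlled by the number of bits spent.
2. When a block fails, the server boosts the inputs consistent with it, in the manner of weighted majority [10]. A long failed block gives a large boost. Hence one potential function pays for the failures of all clients.
3. The client repeats this at a random number of precision levels. The server removes the bias by randomized telescoping [15], a device applied to compression in [25].

Given a public step size $\Delta$, everyone divides the inputs by $\Delta$ and the server multiplies the output by $\Delta$. We take $\Delta=1$ unless stated otherwise.

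**Hashing.** Algorithm 1 is the whole encoder.

---

**Algorithm 1** Block

**input** $x\in\mathbb R^d$, a level $k\ge0$ and an integer budget $b\ge2$

1: $\rho=8\sqrt b\,2^{-k}$

2: For $j=1,\dots,96b$, draw shared $g_j\sim N(0,I_d)$ and $u_j$ uniform on $[0,2)$, all independent

3: **return** the bits $(-1)^{\lfloor\langle g_j,x\rangle/\rho+u_j\rfloor}$

---

The server can evaluate the same hash functions at any point $y$. The block *accepts* $y$ if at most a quarter of the bits differ from those of $x$, and *rejects* $y$ otherwise. We call $y$ *near* if $4^k\|x-y\|^2\le b$, and *far* if $4^k\|x-y\|^2>64b$. The following lemma is proved in the supplementary.

**Lemma 2.1.** *A fixed near point is rejected with probability at most $e^{-3b}$. A fixed far point is accepted with probability at most $e^{-3b}$.*

**Sparseness relative to a prior.** Let $T_1,\dots,T_n$ be independent *depths* with $\Pr[T_i\ge k]=2^{-k}$ for $k=0,1,\dots$. For a probability measure $Q$ on tuples $\mathbf Y=(Y_1,\dots,Y_n)$, define

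$$\Phi_Q(\mathbf X)=\mathsf E_T\Big[-\ln\int\exp\Big(-\sum_i4^{T_i}\|X_i-Y_i\|^2\Big)\,Q(d\mathbf Y)\Big].$$

This is a pointwise relative of the integrated mutual information studied in [9]. For a prior $q$ on $\mathbb R^d$, put

$$\ell_q(x,k)=-\ln\int e^{-4^k\|x-y\|^2}q(dy),\qquad \phi_q(x)=\sum_{k\ge0}2^{-k-1}\ell_q(x,k).$$

Directly from the definitions,

$$Q\ge w\cdot q_1\otimes\dots\otimes q_n\quad\Longrightarrow\quad\Phi_Q(\mathbf X)\le\ln\frac1w+\sum_i\phi_{q_i}(X_i).\tag{2}$$

### 2.1 The Protocol

Only the server knows $Q$.

**1. (Initialization)** The server sets $P=Q$. Client $i$ sends $a_i=\lceil\log(2+\|X_i\|)\rceil$ in unary and draws $T_i$ from the shared randomness. The server visits the clients in order. With client $i$ it runs Steps 2–4 for each level $k=0,\dots,T_i$, starting the level with $b=a_i+k+1$.

**2. (Encoding)** The client sends $\mathsf{Block}(X_i,k,b)$, using fresh randomness.

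**3. (Testing)** Let $A$ be the set of tuples $\mathbf Y$ such that $Y_i$ is accepted. If $P(A)<e^{-b}$, the block *fails*. The server then multiplies $P$ by the density $(1+e^b\mathbf 1_A)/(1+e^bP(A))$ and answers "more". Both parties double $b$ and return to Step 2.

**4. (Decoding)** Otherwise the server answers "enough", which ends the level. It draws $\mathbf Y$ from $P$ conditioned on $A$. It lets $m_{ik}$ be the projection of $Y_i$ onto the ball of radius $2^{a_i}$ about the origin.

**5. (Output)** The estimate is
$$\hat S=\sum_i\Big(2^{T_i}m_{iT_i}-\sum_{k<T_i}2^km_{ik}\Big).$$

Let $W$ be the sum of the budgets of all blocks sent. The protocol uses at most $98W$ bits. We bound both the cost and the error through $W$.

Fix a level $k$ of client $i$ and a point $y$. Budgets double, so the blocks for which $y$ is not near have total budget at most $2\cdot4^k\|X_i-y\|^2$. Also $\sum_bbe^{-3b}<1$. By Lemma 2.1,

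$$\mathsf E[\text{total budget of the blocks of this level that reject }y]\le2\cdot4^k\|X_i-y\|^2+1.\tag{3}$$

**Lemma 2.2.** *The protocol halts almost surely, and $\mathsf EW\le11\,\Phi_Q(\mathbf X)+14\sum_ia_i$.*

*Proof.* Condition on the depths. Let $D(\mathbf Y)=\sum_i4^{T_i}\|X_i-Y_i\|^2$ and $\nu\propto e^{-D}Q$. By (1),

$$\Psi:=-\ln\int e^{-D}dQ=\mathrm{KL}(\nu\|Q)+\int D\,d\nu<\infty.$$

Consider the first $t$ blocks, or all blocks if there are fewer. Let $W_t^-$ be the total budget of those that fail, and let $p_t=dP/dQ$ be the product of the densities applied so far. A failed block multiplies this product by at least $\frac12e^{b\mathbf 1_A}$. Since $\ln2\le b/2$, its logarithm grows by at least $b/2-b\mathbf 1_{A^c}$. So for every $\mathbf Y$,

$$\tfrac12W_t^-\le\ln p_t(\mathbf Y)+R(\mathbf Y),$$

where $R(\mathbf Y)$ is the total budget of the blocks that reject the corresponding $Y_i$. Summing (3) over clients and levels gives $\mathsf ER(\mathbf Y)\le\frac83D(\mathbf Y)+\sum_i(T_i+1)$. Since $\int p_t\,dQ=1$, (1) gives $\int\ln p_t\,d\nu\le\mathrm{KL}(\nu\|Q)$.

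The measure $\nu$ does not depend on the hash functions. We may therefore integrate against it, take expectations and let $t\to\infty$:

$$\tfrac12\mathsf EW^-_\infty\le\tfrac83\Psi+\sum_i(T_i+1).$$

In particular the protocol halts. The last budget of a level equals its first budget plus the sum of its failed budgets. Hence

$$W=2W^-_\infty+\sum_i\sum_{k\le T_i}(a_i+k+1).$$

Now average over the depths, using $\sum_k2^{-k}=\sum_kk2^{-k}=2$. This gives $\mathsf EW\le\frac{32}3\Phi_Q(\mathbf X)+\sum_i(2a_i+12)$, and $a_i\ge1$. □

**Lemma 2.3.** *If $\mathsf EW<\infty$, then $\mathsf E\hat S=S$ and $V\le65\,\mathsf EW$.*

*Proof.* For every $k\ge0$, let $m_{ik}$ be the point the server would obtain if client $i$ went on to level $k$. Put $e_{ik}=m_{ik}-X_i$. The depth $T_i$ is independent of these vectors and of everything concerning earlier clients.

Consider one block, conditioned on the past. By Lemma 2.1, the probability that it ends the level and that the drawn $Y_i$ is far is at most

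$$e^b\,\mathsf E\,P(A\cap\{Y_i\text{ far}\})\le e^{-2b}.$$

The ball in Step 4 contains $X_i$. So in this event $4^k\|e_{ik}\|^2\le4^{k+a_i+1}\le4^b$. If $Y_i$ is not far, then $4^k\|e_{ik}\|^2\le64b$. The block thus contributes at most $64b+1\le65b$ to the expectation of $4^k\|e_{ik}\|^2$. Summing over blocks,

$$\Sigma:=\sum_{i,k}2^k\,\mathsf E\|e_{ik}\|^2=\mathsf E\sum_i\sum_{k\le T_i}4^k\|e_{ik}\|^2\le65\,\mathsf EW.\tag{4}$$

Let $c_{ik}=2^k(\mathbf 1[T_i=k]-\mathbf 1[T_i>k])$. Then $\sum_kc_{ik}=1$, so

$$\hat S-S=\sum_{i,k}c_{ik}e_{ik}.\tag{5}$$

We have $\mathsf Ec_{ik}=0$ and $\mathsf Ec_{ik}^2=2^k$. For $j<k$ we have $\mathsf Ec_{ij}c_{ik}=-2^j\mathsf Ec_{ik}=0$. By the independence noted above, the terms of (5) have mean zero and are pairwise orthogonal. The series therefore converges in $L^2$, has mean zero, and has second moment $\Sigma$. □

Together the two lemmas give the following guarantee.

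**Theorem 2.4.** *For every prior $Q$ and every input with $\Phi_Q(\mathbf X)<\infty$, the protocol is unbiased and*

$$B(\mathbf X)+V(\mathbf X)=O\Big(\Phi_Q(\mathbf X)+\sum_i\log(2+\|X_i\|)\Big).$$

**Corollary 2.5.** *Let $V,F>0$, $B'\ge n\log(2+F/V)$ and $\Delta^2=V/B'$. On any class where $F_2\le F$ and $\Phi_Q(\mathbf X/\Delta)=O(B')$, the average of $O(1)$ independent runs with step size $\Delta$ has error at most $V$ and cost $O(B')$.*

*Proof.* By concavity and the inequality $\log(2+\sqrt{uv})\le\log(2+u)+v$,

$$\sum_i\log\Big(2+\frac{\|X_i\|}\Delta\Big)\le n\log\Big(2+\sqrt{\frac FV\cdot\frac{B'}n}\Big)\le2B'.$$

So one run has cost $O(B')$ and error $O(\Delta^2B')=O(V)$. The runs are unbiased, so averaging divides the error by their number. □

### 2.2 From Compressors to Priors

We now show that whatever an encoder can gain from structure, a prior can gain too.

**Definition 1.** *A* compressor *on $K\subseteq\mathbb R^d$ uses a shared random seed to map $x\in K$ to a message of length $\mathrm{len}$, from which a vector $\hat x$ is decoded. For each seed the messages are prefix-free. The compressor is* unbiased *if $\mathsf E\hat x=x$ on $K$. Its* price *is $h(x)=\mathsf E\,\mathrm{len}+\mathsf E\|\hat x-x\|^2$, which we assume finite.*

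Put mass $e^{-\mathrm{len}}$ on the decoding of each message and average over the seed. By Kraft's inequality the total mass is at most 1, so we can pad it to a probability measure $q_0$. By Jensen's inequality, on every input and for every $f$ with $f(\hat x)$ integrable,

$$\mathsf E[f(\hat x)-\mathrm{len}]\le\ln\int e^fdq_0.\tag{6}$$

**Definition 2.** *A function $h:K\to[0,\infty)$ is* admissible *if, for all $x\in\mathbb R^d$,*

$$\mathsf E\sup_{y\in K}\Big[\langle G,y-x\rangle-\tfrac12\|y-x\|^2-h(y)\Big]\le0.\tag{7}$$

*Its* denoiser *$f_k(z)$, for $k\ge1$, is a point $y\in K$ that minimizes $2^{k-1}\|z-y\|^2+h(y)$ to within $2^{-k}$.*

The graph of $h$ has a countable dense subset, and restricting $y$ to it changes neither the supremum nor the infimum. So the supremum is measurable and $f_k$ can be taken measurable.

**Lemma 2.6.** *The price of an unbiased compressor is admissible.*

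*Proof.* Fix $G$ and let $f(c)=\langle G,c-x\rangle-\frac12\|c-x\|^2$. On input $y$, unbiasedness gives $\mathsf Ef(\hat y)=f(y)-\frac12\mathsf E\|\hat y-y\|^2$. By (6), $f(y)-h(y)\le\ln\int e^fdq_0$ for every $y\in K$. Since $\mathsf E_Ge^{f(c)}=1$ for each $c$, Jensen's inequality gives (7). □

The next lemma is a penalized, discrete form of the identities of Pathak and Zhivotovskiy [12] and Zadik [22], which express Gaussian width as an integrated least squares risk.

**Lemma 2.7.** *Let $h$ be admissible, $x\in K$, and $\epsilon_k=\mathsf E\|f_k(x+2^{-k}G)-x\|^2$. Then $\sum_{k\ge1}2^k\epsilon_k\le4(h(x)+1)$.*

*Proof.* Let $J_k(y)=\langle G,y-x\rangle-2^{k-1}\|y-x\|^2-h(y)$ and $\psi_k=\sup_KJ_k$. Taking $y=x$ shows $\psi_k\ge-h(x)$. Expanding the square shows that $y_k=f_k(x+2^{-k}G)$ maximizes $J_k$ to within $2^{-k}$. Hence

$$\psi_{k-1}\ge J_{k-1}(y_k)\ge\psi_k-2^{-k}+2^{k-2}\|y_k-x\|^2.$$

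Summing over $k$ gives $\sum_{k\ge1}2^{k-2}\|y_k-x\|^2\le\psi_0+h(x)+1$. Finally, $\mathsf E\psi_0\le0$ by (7). □

**Lemma 2.8.** *For every unbiased compressor there is a prior $q$ with $\phi_q(x)\le8(h(x)+1)$ for all $x\in K$.*

*Proof.* Start from the measure $q_0$ of (6). For $k\ge1$, let $q_k$ be the law of $f_k(Y+2^{-k}G)$, where $Y\sim q_{k-1}$ is independent of $G$. Let $q=\sum_k2^{-k-1}q_k$.

Fix $x\in K$. Let $\nu_0\propto e^{-\|x-y\|^2}q_0(dy)$, and for $k\ge1$ let $\nu_k$ be the law of $f_k(x+2^{-k}G)$. Put $\kappa_k=\mathrm{KL}(\nu_k\|q_k)$ and $\epsilon_k=\int\|x-y\|^2\nu_k(dy)$. By (1) and (6),

$$\kappa_0+\epsilon_0=\ell_{q_0}(x,0)\le h(x).$$

Compare the pair $(Y,\,x+2^{-k}G)$, where $Y\sim\nu_{k-1}$, with the pair $(Y,\,Y+2^{-k}G)$, where $Y\sim q_{k-1}$. By the chain rule their divergence is $\kappa_{k-1}+\frac124^k\epsilon_{k-1}$. Applying $f_k$ to the second component gives $\kappa_k\le\kappa_{k-1}+2\cdot4^{k-1}\epsilon_{k-1}$. Therefore

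$$\sum_{k\ge0}2^{-k-1}\kappa_k\le\kappa_0+\sum_{k\ge0}2^k\epsilon_k.$$

By (1) again, $\ell_q(x,k)\le(k+1)\ln2+\kappa_k+4^k\epsilon_k$. With Lemma 2.7,

$$\phi_q(x)\le2\ln2+\kappa_0+\tfrac32\sum_{k\ge0}2^k\epsilon_k\le2\ln2+\tfrac32h(x)+6(h(x)+1).\qquad\square$$

An *advised scheme* consists of a prefix-free set of strings $\theta$ and, for each $\theta$ and $i$, an unbiased compressor on a set $K_{\theta i}$. A helper who sees the whole input announces any $\theta$ with $X_i\in K_{\theta i}$ for all $i$. The clients compress independently and the server adds the results. Let $V_\theta(\mathbf X)$ be the error, and let $B_\theta(\mathbf X)$ be the cost, with $|\theta|$ counted once. The protocol of [6] has this form, with its scaling factor as the advice.

**Theorem 2.9.** *For every advised scheme there is a prior $Q$ such that, for every input and every advice $\theta$ valid for it,*

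$$\Phi_Q(\mathbf X)\le8\big(B_\theta(\mathbf X)+V_\theta(\mathbf X)+n\big).$$

*Proof.* Take the priors $q_{\theta i}$ of Lemma 2.8 and a probability measure $Q\ge\sum_\theta2^{-|\theta|}\bigotimes_iq_{\theta i}$. The sum of $|\theta|$ and the $n$ prices is $B_\theta+V_\theta$. Now apply (2). □

### 2.3 An Efficient Server

When $h$ is convex, the server can do without a prior. The same hash bits let it simulate a Gaussian observation of $X_i$, to which it applies the denoiser directly. The proof is in the supplementary.

**Theorem 2.10.** *Let $h$ be admissible on $K$, and suppose that it is closed and convex when extended by $+\infty$. Then there is a server, for the same clients, that is unbiased on $K^n$ and satisfies*

$$B(\mathbf X)+V(\mathbf X)=O\Big(\sum_ih(X_i)+F_2+n\Big).$$

*It uses $O(d)$ arithmetic operations per bit and, in expectation, one exact denoiser evaluation per client.*

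## 3 Lower Bound

In this section we prove that $\Phi$, for the best choice of prior, is a lower bound for all unbiased protocols, however they interact and however they decode.

**Theorem 3.1.** *Suppose a broadcast protocol is unbiased on $\mathcal X_\sigma$ and has $B+V\le\Lambda$ there. Then some prior $Q$ satisfies $\Phi_Q\le48\Lambda+24n$ on $\mathcal X_\sigma$. Moreover, the function*

$$\tau(x)=(n+3\Lambda)\big(\sigma(x)+1/n\big)$$

*is admissible on $K=\{\sigma\le1\}$.*

Combining this with Section 2 gives the main result.

**Theorem 3.2 (main theorem).** *Let $\sigma_1,\dots,\sigma_M$ be sparsity notions and let $V,F>0$. Suppose each $\mathcal X_{\sigma_j}$ has an unbiased broadcast protocol with cost at most $B$ and error at most $V$. Then there are a step size and a prior with the following property. On every input in $\bigcup_j\mathcal X_{\sigma_j}$ with $F_2\le F$, the average of $O(1)$ runs of the oblivious protocol is unbiased, has error at most $V$, and has cost*

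$$O\big(B+\log M+n\log(2+F/V)\big).$$

*If $M=1$, $\sigma_1$ is closed and convex, and $V\ge F$, the same holds with the server of Theorem 2.10.*

*Proof.* Let $B'=B+\log M+n\log(2+F/V)$ and rescale by $\Delta=\sqrt{V/B'}$. Each given protocol then satisfies Theorem 3.1 with $\Lambda=2B'$. Mixing the $M$ priors uniformly adds at most $\ln M$ to $\Phi$. So Corollary 2.5 applies.

For the last claim, use Theorem 2.10 with $h=\tau$. We have $\sum_i\tau(X_i)\le2(n+3\Lambda)$, and the rescaled $F_2$ is at most $F/\Delta^2\le B'$. Averaging $O(1)$ runs finishes the proof. □

**Remark.** The protocol never identifies a class containing the input, and in general it could not do so within this bound. Two clients who each know which notions fit their own vector face a set intersection problem, which takes $\Omega(M)$ bits [8].

For biased competitors we have the following, proved in the supplementary.

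**Theorem 3.3.** *Let $n\ge2$ and $K\subseteq\mathbb R^d$. Suppose any broadcast protocol has $B+V\le\Lambda$ on $K^n$. Then, with a suitable prior and with depths capped at $\lfloor\log n\rfloor$, the oblivious protocol has $B+V=O(\Lambda\log n+\sum_ia_i)$ on $K^n$.*

We now prove Theorem 3.1 in three steps.

**Removing the global budget.** We first extend the given protocol to all of $K^n$. Client $i$ writes $w_i=\max(1,\lceil n\sigma(X_i)\rceil)\le n$ in unary. The clients are cut greedily into consecutive groups of total weight at most $n$. Two consecutive groups weigh more than $n$, so there are at most $1+2\sum_iw_i/n\le3\sum_iw_i/n$ groups.

For each group, run the given protocol with fresh coins, letting the clients outside the group use the input $0$. Each run has an input in $\mathcal X_\sigma$. The runs are independent and unbiased, so the sum of their outputs is unbiased and their errors add. Since $w_i\le n\sigma(X_i)+1$, the new protocol $\Pi$ satisfies

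$$B(\mathbf X)+V(\mathbf X)\le(1+3\Lambda/n)\sum_iw_i\le\sum_i\tau(X_i)\qquad\text{on }K^n.\tag{8}$$

**Splitting the protocol.** As in [6], we use the fact that independent inputs remain independent given the coins and a partial transcript. This holds because the consistent inputs form a combinatorial rectangle. As in symmetrization [13], one client is singled out and the others are simulated. What remains is to extract an *unbiased* estimate of that client's vector, which carries only its own share of the error.

**Lemma 3.4.** *For every finitely supported distribution $\mu$ on $K$, there is an unbiased compressor on the support of $\mu$ whose price satisfies $\mathsf E_\mu h\le\mathsf E_\mu\tau$.*

*Proof.* Run $\Pi$ on independent inputs $X_i\sim\mu$, and let $\bar x$ be the mean of $\mu$. Let $\mathcal F_t$ be generated by the coins and the first $t$ bits. The martingale $N_t=\mathsf E[\hat S\mid\mathcal F_t]$ is bounded in $L^2$. Let $Z_i$ be the sum of its increments at the steps where client $i$ writes. Then

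$$\hat S=N_0+\sum_iZ_i.$$

Suppose client $j$ writes bit $t$. Given $\mathcal F_{t-1}$, the increment $N_t-N_{t-1}$ is a mean-zero function of $X_j$, and $X_j$ is independent of $X_i$ for $i\ne j$. Hence

$$\mathsf E[Z_j\mid X_i]=0\qquad(i\ne j).\tag{9}$$

Since $\Pi$ is unbiased, $\mathsf E[\hat S\mid X_i]=X_i+(n-1)\bar x$. The vector $N_0$ depends only on the coins and has mean $n\bar x$. So (9) gives

$$\mathsf E[\bar x+Z_i\mid X_i]=X_i.$$

Let $R_i=Z_i-(X_i-\bar x)$. For $i\ne j$ we have $\mathsf E\langle Z_i,Z_j\rangle=0$, because the two sums use disjoint martingale increments. With (9) and the independence of the inputs, this gives $\mathsf E\langle R_i,R_j\rangle=0$. Also $\mathsf E[R_i\mid\mathcal F_0]=0$. Since $\hat S-S=(N_0-n\bar x)+\sum_iR_i$, we obtain

$$\sum_i\mathsf E\|R_i\|^2\le\mathsf E\|\hat S-S\|^2.$$

Define compressor $i$ as follows. Its seed consists of the coins and the other clients' inputs. Its message is the sequence of bits that client $i$ writes. The decoder replays $\Pi$ and outputs $\bar x+Z_i$. The replay shows where the message ends, so the messages are prefix-free.

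These $n$ compressors are unbiased. By (8), their average prices add up to at most $n\,\mathsf E_\mu\tau$. Take the cheapest one. □

**From average case to worst case.** We use a version of Fan's theorem on convex inequalities [5], with a proof in the supplementary.

**Lemma 3.5.** *Let $\Gamma_q$ denote either $\phi_q$ or $\ell_q(\cdot,k)$ for a fixed $k$, and let $t:K\to\mathbb R$. Suppose that for every finitely supported $\mu$ on $K$, some prior $q$ has $\mathsf E_\mu\Gamma_q\le\mathsf E_\mu t$. Then some prior has $\Gamma_q\le t$ on all of $K$.*

*Proof of Theorem 3.1.* By Lemmas 3.4 and 2.8, the hypothesis of Lemma 3.5 holds for $\phi_q$ with $t=8(\tau+1)$. Let $q$ be the resulting prior and $Q=q^{\otimes n}$. On $\mathcal X_\sigma$, (2) gives

$$\Phi_Q(\mathbf X)\le8\big(2(n+3\Lambda)+n\big)=48\Lambda+24n.$$

By monotone convergence, it suffices to prove (7) for $\tau$ on finite subsets of $K$. Fix such a subset and a point $x$. Let $Y=Y(G)$ attain the maximum in (7), and let $\mu$ be the law of $Y$. Take $h$ from Lemma 3.4. Then

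$$\mathsf E\big[\langle G,Y-x\rangle-\tfrac12\|Y-x\|^2-\tau(Y)\big]\le\mathsf E\big[\langle G,Y-x\rangle-\tfrac12\|Y-x\|^2-h(Y)\big]\le0,$$

where the last step is Lemma 2.6. □

## 4 Applications

We use the compressor of [6, Lemmas 2.1 and 2.2] as the competitor. It randomly rounds $x/\delta$ to an integer vector, whose $\ell_1$ norm $w$ has mean $\|x\|_1/\delta$. It is unbiased and has variance at most $\delta\|x\|_1$. The absolute values take $\lceil\log\binom{d+w-1}{d-1}\rceil$ bits and the signs take at most $w$ bits. We send $w$ itself in unary. If $F_1\le A$, choose $\delta=V/A$. The error is then at most $V$, and by Jensen's inequality the cost is

$$O\big(C\log(2+nd/C)+n\big),\qquad C=A^2/V.\tag{10}$$

### 4.1 An Unknown Basis

**Corollary 4.1.** *Let $0<s\le1$ and $A=\sqrt{sndF}$. Consider the inputs with $F_2\le F$ and $\sum_i\|UX_i\|_1\le A$ for an orthogonal matrix $U$. Error $F$ can be achieved without bias at the following costs.*

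*(a) If only the server knows $U$: $O(nds\log(2/s)+n)$ bits, in expected polynomial time.*

*(b) If no party knows $U$: $O(nds\log(2/s)+n+d^2\log(2d))$ bits.*

*Proof.* For (a), apply (10) and the last part of Theorem 3.2 to $\sigma(x)=\|Ux\|_1/A$. The denoiser is soft thresholding in the basis $U$.

For (b), take a $d^{-1/2}$-net of the orthogonal group in operator norm. By the usual volume bound it has size $M\le(1+2\sqrt d)^{d^2}$. If $U'$ is the net point nearest to $U$, then

$$\|U'x\|_1\le\|Ux\|_1+\|x\|\le2\|Ux\|_1.$$

Apply (10) and Theorem 3.2 to the $M$ notions $\|U'x\|_1/(2A)$. □

For $1/d\le s\le1/4$ and $ns\ge d\log(2d)$, a constant number of repetitions of (b) matches the lower bound of [6]. That bound covers biased protocols and assumes $U=I$. In this range, not knowing the basis costs only a constant factor.

### 4.2 Feature Unbalance

Suppose that $F_1\le A$, that $F_2\le F$, and that all vectors are supported on one unknown set of $p$ coordinates. The sparsest synthetic data sets in [6] have this form. Use one notion for each of the $\binom dp$ supports. By (10) and Theorem 3.2, error $F$ is achieved with

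$$O\big(C\log(2+np/C)+n+p\log(ed/p)\big)\quad\text{bits},\qquad C=A^2/F.$$

If the vectors are dense on their support, then $C=\Theta(np)$. For $n\ge\log(ed/p)$ the cost is then $O(np)$, whereas the bound given by Hoyer's measure is of order $np\log(ed/p)$.

## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[2] P. Boufounos. Universal rate-efficient scalar quantization. IEEE Trans. Inf. Theory, 2012.

[3] M. Braverman, A. Rao. Information equals amortized communication. IEEE Trans. Inf. Theory, 2014.

[4] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

[5] K. Fan. Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations. Math. Z., 1957.

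[6] Z. Huang, Z. Huang, Y. Wang, K. Yi. Optimal sparsity-sensitive bounds for distributed mean estimation. NeurIPS, 2019.

[7] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.

[8] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.

[9] E. M. Khribch, B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.

[10] N. Littlestone, M. Warmuth. The weighted majority algorithm. Inf. Comput., 1994.

[11] P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160.

[12] R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

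[13] J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA, 2012.

[14] Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. Inf. Inference, 2017.

[15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[16] D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973.

[17] A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[18] A. T. Suresh, Z. Sun, J. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.

[19] H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.

[20] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.

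[21] J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.

[22] I. Zadik. Preprint giving a Bayesian proof of the majorizing measure theorem, 2026, Proposition 2.3, as described in [9].

[23] R. Zamir. The rate loss in the Wyner–Ziv problem. IEEE Trans. Inf. Theory, 1996.

[24] J. Ziv. On universal quantization. IEEE Trans. Inf. Theory, 1985.

[25] Z. Zukerman, B. Hamoud, K. Y. Levy. Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.

# Supplementary

## A Missing Proofs

### A.1 Proof of Lemma 2.1

The distance calculation follows [2]. Given $g_j$, the $j$th bits of $x$ and $y$ differ with probability $\operatorname{dist}(t,2\mathbb Z)$, where $t=\langle g_j,x-y\rangle/\rho$. Here $t\sim N(0,\delta^2)$ with $\delta=\|x-y\|/\rho$.

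If $y$ is near, then $\delta\le1/8$, so the bits differ with probability at most $\mathsf E|t|\le1/8$. If $y$ is far, then $\delta>1$. The Fourier series

$$\operatorname{dist}(t,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(\pi lt)}{l^2}$$

shows that the bits differ with probability at least $\frac12(1-e^{-\pi^2\delta^2/2})>3/8$.

In both cases Hoeffding's inequality bounds the probability of the wrong decision by $\exp(-2\cdot96b/64)=e^{-3b}$. □

### A.2 Proof of Theorem 2.10

Take $f_k$ to be the exact minimizer. It is a proximal map, hence 1-Lipschitz. The server treats each client separately, so fix one, with input $x$.

**The server.** Set $m_0=0$. At a level $k<T_i$, ask for blocks until one accepts $m_k$, and then ask for five more. Let $b$ and $\rho$ belong to the last block, and let $\chi_1,\dots,\chi_N$ be its first $N=64b$ bits. Compute

$$\xi_j=\chi_j\,(-1)^{\lfloor\langle g_j,m_k\rangle/\rho+u_j+1/2\rfloor},\qquad z=m_k+\frac\rho{2N}\sum_{j=1}^N\xi_jg_j,\qquad m_{k+1}=f_{k+1}(z).$$

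This is a linear estimate followed by denoising, as in [14]. At level $T_i$, stop after one block. The output is formed as in Step 5. As before, we analyze the whole sequence $e_k=m_k-x$, which is independent of the depth.

**The law of $z$.** Condition on everything before the last block. Write $x-m_k=\delta\rho v$, with $v$ a unit vector and $\delta\ge0$. Write $g_j=\gamma_jv+g_j^\perp$ with $g_j^\perp\perp v$.

The phase $(\langle g_j,m_k\rangle/\rho+u_j)\bmod2$ is uniform and independent of $g_j$. The sign $\xi_j$ depends only on this phase and on $\gamma_j$. Hence the vectors $\xi_jg_j^\perp$ are independent standard Gaussians in $v^\perp$. The component of $z-x$ in $v^\perp$ is therefore centered Gaussian, with variance $\rho^2/(4N)=4^{-k-1}$ in every direction.

Next, $\mathsf E[\xi_j\mid\gamma_j]=\operatorname{tri}(\delta\gamma_j)$, where $\operatorname{tri}(t)=1-2\operatorname{dist}(t-\frac12,2\mathbb Z)$. This function has slope $\pm2$ almost everywhere, and slope $2$ on $(-\frac12,\frac12)$. Gaussian integration by parts gives

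$$\mathsf E\langle z-m_k,v\rangle=\tfrac12\|e_k\|\,\mathsf E\operatorname{tri}'(\delta\gamma_1).$$

So $\langle z-x,v\rangle$ has variance at most $4^{-k-1}$, and its mean $\beta$ satisfies

$$|\beta|\le2\|e_k\|\Pr\big[|\delta\gamma_1|\ge\tfrac12\big]\le2\|e_k\|\min(1,4\delta^2).$$

By adding and subtracting an independent Gaussian along $v$, we can write

$$z=x+2^{-k-1}G+\eta,\qquad\mathsf E\|\eta\|^2\le2\cdot4^{-k-1}+\beta^2.$$

**The error.** If $m_k$ was not far for the first block that accepted it, the five doublings give $\delta^2\le1/32$, so $\beta^2\le\|e_k\|^2/16$. Given $m_k$, the other case has probability at most $\sum_{b\ge2}e^{-3b}<1/64$, and then $\beta^2\le4\|e_k\|^2$. Thus $\mathsf E\beta^2\le\frac18\mathsf E\|e_k\|^2$. Since $f_{k+1}$ is 1-Lipschitz,

$$\mathsf E\|e_{k+1}\|^2\le2\epsilon_{k+1}+2\,\mathsf E\|\eta\|^2\le2\epsilon_{k+1}+4^{-k}+\tfrac14\mathsf E\|e_k\|^2.$$

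Multiply by $2^{k+1}$, sum over an initial range of $k$, and apply Lemma 2.7. Letting the range grow gives

$$\sum_{k\ge0}2^k\,\mathsf E\|e_k\|^2\le2\|x\|^2+16h(x)+24.$$

The argument from (5) now shows that the output is unbiased and that its error is the sum of these series over the clients.

**The cost.** By (3), level $k$ uses $O(4^k\mathsf E\|e_k\|^2+a_i+k)$ bits in expectation. It is reached with probability $2^{-k}$. Summing over $k$ and using $a_i=O(1+\|x\|^2)$ gives the bound. The number of denoiser evaluations is $T_i$, whose mean is 1. □

### A.3 Proof of Lemma 3.5

We may allow measures of total mass at most 1, since padding only decreases $\Gamma_q$. These measures form a convex, weak-* compact subset of the dual of $C_0(\mathbb R^d)$. On this set, $q\mapsto\Gamma_q(x)\in[0,\infty]$ is convex and lower semicontinuous. By compactness, it suffices to treat finite $K$.

Let $\mathcal V$ be the set of $v\in\mathbb R^K$ such that $v\ge\Gamma_q$ for some $q$. It is closed, convex and upward closed. It is non-empty by the hypothesis for the uniform distribution.

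If $t\notin\mathcal V$, a separating hyperplane gives a distribution $\mu$ on $K$ with $\inf_{v\in\mathcal V}\mathsf E_\mu v>\mathsf E_\mu t$. Every $v\in\mathcal V$ is non-negative, so this remains true after mixing a little of the uniform distribution into $\mu$. For the new $\mu$, the hypothesis gives a $q$ with $\mathsf E_\mu\Gamma_q\le\mathsf E_\mu t$. Since $\mu$ has full support, $\Gamma_q$ is finite on $K$ and so lies in $\mathcal V$. This is a contradiction. □

### A.4 Proof of Theorem 3.3

Let $L=\lfloor\log n\rfloor$. Fix $k\le L$ and a finitely supported $\mu$ on $K$. Form $J=\lfloor n2^{-k}\rfloor\ge n2^{-k-1}$ groups of $2^k$ clients. Give all members of group $j$ the same vector $U_j\sim\mu$, independently across groups. Give the remaining clients a fixed vector of $K$.

Conditioned on the coins and the transcript, the $U_j$ are independent. Let $\bar U_j$ be their conditional means. Conditional variances add, as in [6, Lemma 3.4], so the expected error is at least $4^k\sum_j\mathsf E\|U_j-\bar U_j\|^2$.

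As in Lemma 3.4, the bits written by group $j$ form a compressor, now with output $\bar U_j$. For some $j$,

$$\mathsf E\,\mathrm{len}+4^k\,\mathsf E\|U_j-\bar U_j\|^2\le\Lambda/J.$$

Inequality (6) does not need unbiasedness. With $f=-4^k\|x-\cdot\|^2$ it gives a prior $q_0$ such that $\mathsf E_\mu\ell_{q_0}(\cdot,k)\le2^{k+1}\Lambda/n$. By Lemma 3.5, one prior $q^{(k)}$ satisfies this bound at every point of $K$.

Take $q\ge\sum_{k\le L}2^{-k-1}q^{(k)}$ and $Q=q^{\otimes n}$. A capped depth equals $k$ with probability at most $2^{-k}$. So $\Phi_Q$, computed with capped depths, is at most

$$n\sum_{k\le L}2^{-k}\big(2^{k+1}\Lambda/n+k+1\big)\le2(L+1)\Lambda+4n.$$

Lemma 2.2 and inequality (4) hold for capped depths with the same proofs, where $\Sigma$ is now summed over $k\le L$. In place of (5) we have

$$\hat S-S=\sum_i\sum_{k<L}c_{ik}(e_{ik}-e_{iL})+\sum_ie_{iL}.$$

The first sum has orthogonal terms, so its second moment is at most $2\Sigma$. The second sum has second moment at most $n\sum_i\mathsf E\|e_{iL}\|^2\le2\Sigma$, because $n\le2^{L+1}$. Hence $V\le8\Sigma$. Both the cost and the error are therefore $O(\mathsf EW)=O(\Lambda\log n+\sum_ia_i)$. □
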